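\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\IP}{\mathsf{IP}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bfseries Tight Randomised Communication Bounds for\\ Finding and Evaluating a Distributed Minimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study how many bits $N$ machines must exchange to minimise the average of their well-conditioned functions over a $d$-dimensional cube, to additive error $d/\rho$. Alistarh and Korhonen proved an $\Omega(Nd\log\rho)$ lower bound for deterministic protocols that also report the minimum value. They expected randomised protocols to need as much, and left the broadcast model open. We settle both questions for constant condition number. Finding a minimiser takes $\Theta(Nd\log(1+\rho/N))$ bits, with or without broadcast. Estimating the minimum value has a different complexity. With point-to-point messages it takes $\Theta(Nd\log(1+\rho^2/Nd))$ bits for isotropic quadratics, and $\Theta(Nd\log(1+\rho^2/N))$ bits for general functions when $N\le 2^d\rho^2$. Broadcast can reduce this cost by a factor of order $d/\log d$, and we determine the broadcast cost for both classes. The lower bounds hold for any number of rounds. Their main ingredient is a short argument that derives multi-party gap-Hamming bounds, at every precision, from the sharp Hausdorff--Young inequality.
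\end{abstract}

\section{Introduction}

When training data is spread over many machines, communication is often the main cost of optimisation. Practical algorithms reduce it by randomisation: they sample machines and round gradients at random. A lower bound for deterministic algorithms therefore leaves open how much these techniques, or better ones, can save.

We consider $N\ge2$ nodes, where node $i$ holds a function $f_i$ on $\D=[-1,1]^d$. Write $F=\frac1N\sum_i f_i$ and $F^*=\min_{\D}F$. Given an accuracy parameter $\rho$, let $\eta=d/\rho$. There are two natural tasks. The \emph{minimiser} task is to output $z\in\D$ with
\begin{equation}\label{eq:min}
F(z)\le F^*+\eta\,,
\end{equation}
and the \emph{value} task is to output $v\in\Reals$ with
\begin{equation}\label{eq:val}
|v-F^*|\le\eta\,.
\end{equation}
Only one party has to learn the output. For quadratic inputs, (\ref{eq:min}) asks for the mean of $N$ points and (\ref{eq:val}) for their variance.

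Alistarh and Korhonen~\cite{AK} studied these tasks for the functions $\beta_0\norm{x-c_i}^2$ on $[0,1]^d$, with error $\varepsilon$ for the sum and $\beta=N\beta_0$. After rescaling, their setting is ours with $\rho=\beta d/4\varepsilon$. They gave a randomised lower bound of $\Omega(Nd\log(\rho/N))$ for (\ref{eq:min}) when $\rho=\Omega(N^2)$. They also gave a deterministic lower bound of $\Omega(Nd\log\rho)$ when both a minimiser and its value are required, and a quantised gradient descent that uses $O(Nd\log\rho)$ bits for constant condition number.

They expected that a reduction from a gap problem would raise the randomised bound to the deterministic one, even for small $d$. They also asked for the exact complexity in the broadcast model. These are the questions we address.

\subsection{Contribution}

We treat two classes of inputs. The class $\Q$ consists of the isotropic quadratics $x\mapsto\norm{x-c}^2$ with centre $c\in\D$. For a constant $\kappa\ge4$, the class $\W_\kappa\supset\Q$ consists of all $1$-strongly convex, $\kappa$-smooth functions with $|f|\le\kappa d$ and $\norm{\nabla f}\le\kappa\sqrt d$ on $\D$. All our bounds are expressed through the function
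\[ \Phi(n,t)=n\log(1+t/n)\,,\]
which is of order $t$ when $t\le n$ and grows logarithmically in $t$ afterwards.

\begin{theorem}\label{thm:main}
There is an absolute constant $\rho_0$ such that, for all $N\ge2$, $d\ge1$ and $\rho\ge\rho_0$, the randomised communication complexities are as follows, up to constant factors.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\toprule
Task & Class & Coordinator model & Broadcast model\\
\midrule
Minimiser & $\Q$ or $\W_\kappa$ & $\Phi(Nd,d\rho)$ & $\Phi(Nd,d\rho)$\\
Value & $\Q$ & $\Phi(Nd,\rho^2)$ & $\Phi(Nd,\rho\min\{\rho,\sqrt d\})+\Phi(N,\rho^2)$\\
Value & $\W_\kappa$ & $\Phi(Nd,d\rho^2)\;{}^\dagger$ & $\Phi(Nd,d\rho)+\Phi(N,\rho^2)$\\
\bottomrule
\end{tabular}
\end{center}
The lower bound marked $\dagger$ assumes $N\le2^d\rho^2$. The constants in the upper bounds for $\W_\kappa$ depend on $\kappa$, and all other constants are absolute.
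\end{theorem}

The lower bounds for $\Q$ are in Sections~\ref{sec:main} and~\ref{sec:bc}. They all follow from one inequality: the Fourier transform of a bounded density has small $L^p$ norm, with a sharp dependence on $p$. Taking $p$ proportional to the dimension yields a gap-Hamming bound. Taking $p$ proportional to the dimension \emph{times the number of nodes} yields its direct sum over the nodes. The bounds for $\W_\kappa$, in Section~\ref{sec:general}, use functions that hide a large table of bits in small bumps.

The matching protocols are in Section~\ref{sec:upper}. For $\W_\kappa$ we use a multilevel version of quantised gradient descent, in which most nodes only ever see a coarse approximation of the iterate.

\subsection{Discussion}

\paragraph{Implications.}
The joint task of~\cite{AK} asks for a solution $z$ of (\ref{eq:min}) and a number in $[F(z),F(z)+\eta]$. Such a pair solves both of our tasks. Conversely, if $z$ and $v$ solve our tasks with error $\eta/3$, then $z$ and $v+2\eta/3$ form such a pair. The randomised complexity of the joint task for quadratics in the coordinator model is therefore
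\[ \Theta\Bigl(Nd\log\Bigl(1+\frac{\rho}{N}+\frac{\rho^2}{Nd}\Bigr)\Bigr)\,.\]
If $\varepsilon\le\beta_0$, then $\rho\ge Nd/4$, and this is $\Theta(Nd\log\rho)$ in every dimension. In this range the expectation of~\cite{AK} is correct.

It fails if the value is not required, and it fails under broadcast. For $\varepsilon=\beta_0$, a minimiser costs $\Theta(Nd\log 2d)$ bits, and the joint task costs $\Theta(Nd\log2d+N\log N)$ broadcast bits.

The gaps can also be polynomial. Take quadratic inputs with $N\ge d^2$ and $\rho=\sqrt{Nd}$. A minimiser then costs $\Theta(d\sqrt{Nd})$ bits. The value costs $\Theta(Nd)$ bits with a coordinator and $\Theta(N\log2d)$ bits with broadcast. At constant $\rho$ the order is reversed: the value costs $O(1)$ bits and a minimiser costs $\Theta(d)$. Finally, quadratics are the hardest inputs for the minimiser task, but for the value task they can be easier than $\W_\kappa$ by a factor of order $d$.

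\paragraph{Extensions.}
Our lower bounds allow shared randomness. Among our coordinator protocols, only the value protocol for $\Q$ uses it, and only when $\rho^2<Nd$. The other coordinator bounds are thus also tight with private randomness, as used in~\cite{AK}.

\paragraph{Limitations.}
We do not study the dependence on $\kappa$. We also do not determine the entry marked $\dagger$ when $N>2^d\rho^2$. With so many nodes, the choice of whom to contact can carry as much information as a coarse description of the minimiser, and our argument no longer applies.

\section{Related work}

\paragraph{Optimisation lower bounds.}
The study of the problem goes back to Tsitsiklis and Luo~\cite{TL}, who treated two nodes. Davies et al.~\cite{Davies} gave bounds for $N$ nodes that must all learn the answer. The closest work is~\cite{AK}, described above. Vempala, Wang and Woodruff~\cite{VWW} and Ghadiri et al.~\cite{Ghadiri} study regression and linear programming with finite-precision inputs. The latter paper proves a high-precision inner product lower bound by harmonic analysis on the sphere. Its multi-party version concerns a different problem from ours and restricts the number of rounds in growing dimension.

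\paragraph{Statistical estimation lower bounds.}
The minimiser task for $\Q$ is distributed mean estimation. For $\rho\le N$, the bound $\Theta(d\rho)$ is of the same kind as those of Suresh et al.~\cite{Suresh} for non-interactive protocols, and of Garg et al.~\cite{GMN} and Braverman et al.~\cite{BGMNW} for Gaussian means under broadcast. We claim no novelty for that case. Our proof covers all $\rho$ at once.

\paragraph{Gap problems and norm estimation.}
Chakrabarti and Regev~\cite{CR} proved the linear lower bound for two-party gap-Hamming, and Vidick~\cite{Vidick} and Sherstov~\cite{Sherstov} simplified the proof. The case $n=1$ of our Lemma~\ref{lem:ipbc} contains a continuous form of their theorem. Alon and Klartag~\cite{AlonKlartag} determined the size of non-interactive inner product sketches at every precision.

Woodruff and Zhang~\cite{WZ12} proved multi-party lower bounds for frequency moments; see Woodruff, Xie and Zhou~\cite{WXZ} for recent bounds on norm estimation. That line of work concerns relative error, whereas we fix an additive error and let $N$, $d$ and $\rho$ vary independently. Our coordinator bounds follow the pattern of Woodruff and Zhang~\cite{WZ14}, who compose an approximate sum over the nodes with a two-party problem. They also use the idea of Phillips, Verbin and Zhang~\cite{PVZ} of examining one random node. The tables in Section~\ref{sec:general} are instances of the classical index problem~\cite{MNSW}.

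\paragraph{Upper bounds.}
We use random rounding with Elias coding as in QSGD~\cite{QSGD}, and we encode differences between iterations as in~\cite{AK}. Sampling fewer nodes at finer resolutions is the multilevel Monte Carlo method~\cite{Heinrich}. Sharifnassab et al.~\cite{SSG} use a related multi-resolution scheme for one-shot learning. For quadratics with $\rho=O(N)$, node sampling already gives $O(d\rho\log\rho)$ bits in~\cite{AK}.

\section{Preliminaries and background}

Logarithms are to base $2$, and $\norm{\cdot}$ is the Euclidean norm. We assume $\rho\ge\rho_0$ throughout. The letter $a$ denotes a sufficiently large absolute constant, which may differ between statements.

\paragraph{Coordinator model.}
In addition to the nodes there is a coordinator, which has no input. In each step it selects a node, sends it a nonempty binary string and receives a nonempty string in reply. Eventually it produces the output. A reply depends on the node's input, the messages that node has exchanged so far, and a random string shared by everyone. All maps are measurable. The \emph{cost} of a protocol is the largest total number of bits sent. A protocol must succeed with probability at least $2/3$ on every input.

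\paragraph{Broadcast model.}
In each step one node writes a bit on a public board. The board and the shared random string determine who writes next and, at the end, the output. A coordinator protocol can be simulated with constant-factor overhead by writing the replies in self-delimiting form. Hence broadcast lower bounds also hold in the coordinator model.

Once the random string is fixed, a broadcast protocol of cost $C$ is a tree with at most $2^C$ leaves. The inputs that reach a leaf form a product set, and this remains true if one party supplies the inputs of several nodes.

In each lower bound we choose an input distribution and then fix the random string by averaging. We often detect success as follows. If a random angle $\Theta$ satisfies $|\Theta|\le\pi/6$ with probability at least $2/3$, then
\begin{equation}\label{eq:cos}
|\E e^{\ii\Theta}|\ge\tfrac23\cos\tfrac\pi6-\tfrac13>0.24\,.
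\end{equation}

\paragraph{Properties of quadratics.}
If the nodes hold functions in $\Q$ with centres $c_1,\dots,c_N$ of mean $\bar c$, then
\begin{equation}\label{eq:quad}
F(x)=\norm{x-\bar c}^2+F^*\,,\qquad F^*=\frac1N\sum_i\norm{c_i}^2-\norm{\bar c}^2\,.
\end{equation}

\paragraph{Properties of $\Phi$.}
The function $\Phi$ is increasing in both arguments, and $\Phi(kn,kt)=k\Phi(n,t)$. Multiplying either argument by a constant therefore changes it by at most a constant factor. We use the next lemma to choose the size of hard instances.

\begin{lemma}\label{lem:choice}
Fix constants $a\ge1$ and $a'\ge2a$. If $m\ge1$ is an integer, $t\ge a'$ and $n=\min\{m,\lfloor t/a'\rfloor\}$, then $n\log(t/an)=\Omega(\Phi(m,t))$.
\end{lemma}

\begin{proof}
We have $\log(t/an)\ge1$. If $n<m$, then $n\ge t/2a'$, while $\Phi(m,t)\le2t$. If $n=m$, then $\log(1+t/m)\le\log2a+\log(t/am)$.
\end{proof}

\paragraph{Fourier bounds.}
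For a function $g$ on $\Reals^k$, let $\hat g(\xi)=\int g(x)e^{-2\pi\ii\ip{\xi}{x}}\,dx$. The sharp Hausdorff--Young inequality of Beckner~\cite{Beckner} states that, for $p\ge2$ and $1/p+1/q=1$,
\[ \norm{\hat g}_p\le\bigl(q^{1/q}/p^{1/p}\bigr)^{k/2}\,\norm{g}_q\,.\]
If $g$ is a probability density bounded by $M$, then $\norm{g}_q^p\le M$. Since $q^{p/q}=(1+\frac1{p-1})^{p-1}\le e$, we obtain
\begin{equation}\label{eq:beckner}
\int|\hat g|^p\le M\,(e/p)^{k/2}\,.
\end{equation}
Part (a) of the next lemma is a form of an inequality of Bobkov and Chistyakov~\cite{BC}.

\begin{lemma}\label{lem:fourier}
\leavevmode
\begin{enumerate}
\item[(a)] If independent random vectors in $\Reals^k$ have densities bounded by $M_1,\dots,M_n$, then their sum has a density bounded by $(M_1\cdots M_n)^{1/n}(e/n)^{k/2}$.
\item[(b)] Let $g$ be a density on $\Reals^k$ bounded by $M$, and let $Y$ have a density bounded by $M'$. For all $m\ge1$ and $\lambda>0$,
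\[ \E\,|\hat g(\lambda Y)|^m\le\Bigl(\frac{2\,(MM')^{2/k}}{mk\lambda^2}\Bigr)^{1/4}.\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is trivial for $n=1$. For $n\ge2$, let $g_i$ be the densities. By Fourier inversion and H\"older's inequality, the density of the sum is at most $\int\prod_i|\hat g_i|\le\prod_i\norm{\hat g_i}_n$. Now apply (\ref{eq:beckner}).

For (b), take $p=2mk$. By (\ref{eq:beckner}),
\[ \E\,|\hat g(\lambda Y)|^{p}\le M'\lambda^{-k}\int|\hat g|^p\le MM'\Bigl(\frac{e}{2mk\lambda^2}\Bigr)^{k/2}.\]
Take the $2k$-th root and use Jensen's inequality.
\end{proof}

A ball of radius $r$ in $\Reals^k$ has volume at most $(2\pi er^2/k)^{k/2}$. This gives the following bound.

\begin{lemma}\label{lem:ball}
Let $x_1,\dots,x_n$ be independent and uniform in $[-1,1]^k$, conditioned on a product event of probability at least $P$. Their mean $\bar x$ satisfies, for all $z\in\Reals^k$ and $t>0$,
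\[ \Pr\bigl[\norm{\bar x-z}^2\le k/t\bigr]\le P^{-1/n}(50n/t)^{k/2}\,.\]
\end{lemma}

\begin{proof}
The vectors remain independent, and the product of their density bounds is at most $1/P$. By Lemma~\ref{lem:fourier}(a), the density of $\bar x$ is at most $P^{-1/n}(en)^{k/2}$. Multiply by the volume of the ball and use $2\pi e^2<50$.
\end{proof}

\section{Main lower bound}\label{sec:main}

We begin with the value task for quadratics in the coordinator model.

\begin{theorem}\label{thm:coord}
Every coordinator protocol solving (\ref{eq:val}) on $\Q$ has cost $\Omega(\Phi(Nd,\rho^2))$.
\end{theorem}

Call the first $N_1=\lfloor N/2\rfloor$ nodes \emph{left} and the other $N_2=\lceil N/2\rceil$ nodes \emph{right}. To \emph{distribute} $n\le N_1$ inputs over the left nodes means to give each input to $\lfloor N_1/n\rfloor$ of them, and to give the function $\norm{x}^2$ to the left nodes that remain. The nodes that receive an input then form a fraction $w\ge1/6$ of all nodes. We use the same convention for the right nodes.

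\begin{definition}
In the problem $\IP^k_{n,n'}$, vectors $x_1,\dots,x_n\in[-1,1]^k$ are distributed over the left nodes, and vectors $y_1,\dots,y_{n'}\in[-1,1]^k$ over the right nodes. The task is to output $\ip{\bar x}{\bar y}$ with error at most $36k/\rho$, where $\bar x$ and $\bar y$ are the two means.
\end{definition}

\begin{lemma}\label{lem:polar}
Let $n\le N_1$, $n'\le N_2$ and $k\le d$. In either model, a protocol of cost $C$ for (\ref{eq:val}) on $\Q$ yields a protocol of cost $O(C)$ for $\IP^k_{n,n'}$.
\end{lemma}

\begin{proof}
Turn each input into a centre in $\D$ by repeating it $\lfloor d/k\rfloor$ times and padding with zeros. Write $\bar c=u+u'$, where $u$ and $u'$ are the contributions of the left and right nodes. Then
\[ \ip{u}{u'}=ww'\lfloor d/k\rfloor\ip{\bar x}{\bar y}\,,\qquad w,w'\ge1/6\,.\]
By (\ref{eq:quad}), negating all centres on the right increases $F^*$ by $\norm{u+u'}^2-\norm{u-u'}^2=4\ip{u}{u'}$.

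Estimate $F^*$ on both instances, each time taking the median of constantly many runs so that the failure probability is at most $1/6$. The difference gives $\ip{u}{u'}$ within $\eta/2$. Since $ww'\lfloor d/k\rfloor\ge d/72k$, it gives $\ip{\bar x}{\bar y}$ within $36k/\rho$.
\end{proof}

In the hard instance, each left node has its own vector and all right nodes have the same vector $y$. The full transcript may reveal $y$ completely. However, a typical left node sees only a small part of the transcript, and what it reveals about its own vector cannot be adapted to $y$.

\begin{lemma}\label{lem:ipcoord}
Let $n=N_1$ and $ank\le\rho^2$. Every coordinator protocol for $\IP^k_{n,1}$ has cost $C=\Omega(nk\log(\rho^2/ank))$.
\end{lemma}

\begin{proof}
Let $x_1,\dots,x_n,y$ be independent and uniform, and fix the random string. Put $X=\sum_ix_i$. With probability at least $2/3$, the output gives a number $v$ within $\Delta=36kn/\rho$ of $\ip Xy$. Set $\lambda=1/(12\Delta)$.

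Let $\tau_i$ be the list of messages exchanged with left node $i$. Let $A_i(\tau_i)$ be the set of inputs on which that node gives the replies in $\tau_i$, and let $g_i$ be the uniform density on this set. Given $y$ and the messages of all nodes, the number $v$ is fixed and the $x_i$ are independent with densities $g_i$. By (\ref{eq:cos}) and the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:amgm}
0.24<\bigl|\E e^{2\pi\ii\lambda(\ip Xy-v)}\bigr|\le\E\prod_{i=1}^n|\hat g_i(\lambda y)|\le\frac1n\sum_{i=1}^n\E\,|\hat g_i(\lambda y)|^n\,.
\end{equation}

To bound the $i$th term, condition on $\tau_i$ alone. The event $\tau_i=\tau$ is the intersection of the event $x_i\in A_i(\tau)$ with an event $B$ that depends only on the other inputs. Here $B$ states that, if node $i$ replies as in $\tau$, the coordinator sends it exactly the messages in $\tau$. Thus
\[ P_i(\tau):=\Pr[\tau_i=\tau]=\Pr[x_i\in A_i(\tau)]\cdot\Pr[B]\,.\]
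The density $g_i$ is at most $1/\Pr[x_i\in A_i(\tau)]$, and the conditional density of $y$ is at most $1/\Pr[B]$. Lemma~\ref{lem:fourier}(b) with $m=n$ gives
\begin{equation}\label{eq:onenode}
\E\bigl[\,|\hat g_i(\lambda y)|^n\bigm|\tau_i=\tau\bigr]\le\Bigl(\frac{2P_i(\tau)^{-2/k}}{nk\lambda^2}\Bigr)^{1/4}.
\end{equation}

A list of nonempty messages of total length $\ell$ has a prefix-free encoding with at most $4\ell+2$ bits. Hence, for a uniformly random $i$,
\[ \E\log\frac1{P_i(\tau_i)}=\frac1n\sum_iH(\tau_i)\le h:=\frac{4C}n+2\,,\]
where $H$ denotes entropy. By Markov's inequality, $P_i(\tau_i)\ge2^{-8h}$ with probability at least $7/8$. Combining (\ref{eq:amgm}) and (\ref{eq:onenode}), we get
\[ 0.24<\frac18+\Bigl(\frac{2\cdot2^{16h/k}}{nk\lambda^2}\Bigr)^{1/4}.\]
Therefore $2^{16h/k}=\Omega(nk\lambda^2)=\Omega(\rho^2/nk)$. Taking logarithms and absorbing the additive constants into $a$ proves the lemma.
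\end{proof}

If $\rho^2\ge2aN_1$, choose $k\le d$ by Lemma~\ref{lem:choice} with $t=\rho^2/N_1$. Lemmas~\ref{lem:polar} and~\ref{lem:ipcoord} then give the bound $\Omega(N_1\Phi(d,\rho^2/N_1))=\Omega(\Phi(Nd,\rho^2))$. If $\rho^2<2aN_1$, the claim is $\Omega(\rho^2)$, which follows from the bound $\Omega(\Phi(N,\rho^2))$ proved in the next section. This establishes Theorem~\ref{thm:coord}.

\section{Broadcast lower bounds}\label{sec:bc}

Under broadcast, a vector is published once and every node can use it, so the previous argument fails. We instead bound the error that remains within a single leaf.

\begin{theorem}\label{thm:bc}
In the broadcast model with inputs from $\Q$, solving (\ref{eq:min}) costs $\Omega(\Phi(Nd,d\rho))$, and solving (\ref{eq:val}) costs $\Omega\bigl(\Phi(Nd,\rho\min\{\rho,\sqrt d\})+\Phi(N,\rho^2)\bigr)$.
\end{theorem}

In the next two proofs the inputs are independent and uniform. For a protocol of cost $C$, call a leaf \emph{typical} if its probability is at least $2^{-C}/6$. The other leaves have total probability at most $1/6$.

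\begin{lemma}\label{lem:mean}
Suppose that $n$ parties hold vectors in $[-1,1]^k$ with mean $\bar x$, and that a broadcast protocol outputs $z$ with $\norm{z-\bar x}^2\le k/t$. Then its cost satisfies $C\ge\frac{nk}2\log(t/an)$.
\end{lemma}

\begin{proof}
On some typical leaf the conditional success probability is at least $1/2$. Lemma~\ref{lem:ball} gives $1/2\le(6\cdot2^C)^{1/n}(50n/t)^{k/2}$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:ipbc}
Every broadcast protocol for $\IP^k_{n,n}$ has cost $C\ge nk\log\bigl(\rho/(an\sqrt k)\bigr)$.
\end{lemma}

\begin{proof}
Put $X=\sum_ix_i$ and $Y=\sum_iy_i$. The output gives $\ip XY$ within $\Delta=36kn^2/\rho$. Set $\lambda=1/(12\Delta)$. By (\ref{eq:cos}), there is a typical leaf on which
\[ \bigl|\E e^{2\pi\ii\lambda\ip XY}\bigr|\ge0.24-\tfrac16>\tfrac1{14}\,.\]
On this leaf $X$ and $Y$ are independent. By Lemma~\ref{lem:fourier}(a), their densities have bounds $M$ and $M'$ with $MM'\le(6\cdot2^C)^{1/n}(e/n)^k$. If $g$ is the density of $X$, then the left-hand side above is at most $\E|\hat g(\lambda Y)|$. Lemma~\ref{lem:fourier}(b) with $m=1$ now gives
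\[ (6\cdot2^C)^{2/nk}=\Omega(kn^2\lambda^2)=\Omega\Bigl(\frac{\rho^2}{kn^2}\Bigr)\,.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bc}]
For the minimiser task, distribute $n\le N_1$ centres over the left nodes and give all right nodes the centre $0$. Then $\bar c=w\bar x$ with $w\ge1/6$, so (\ref{eq:min}) implies $\norm{z/w-\bar x}^2\le36d/\rho$. Lemmas~\ref{lem:mean} and~\ref{lem:choice} give the bound $\Omega(d\,\Phi(N,\rho))$.

For the value task, first apply Lemma~\ref{lem:polar} with $k=n'=1$ and $y_1=1$. This estimates the mean of $n$ scalars within $36/\rho$. Lemmas~\ref{lem:mean} and~\ref{lem:choice} give the bound $\Omega(\Phi(N,\rho^2))$.

Next combine Lemmas~\ref{lem:polar} and~\ref{lem:ipbc}. If $\rho\ge2a\sqrt d$, take $k=d$ and choose $n$ by Lemma~\ref{lem:choice}. The bound is $\Omega(d\,\Phi(N,\rho/\sqrt d))=\Omega(\Phi(Nd,\rho\sqrt d))$. Otherwise take $n=1$ and $k=\lfloor(\rho/2a)^2\rfloor$, which lies between $1$ and $d$. The bound is then $\Omega(\rho^2)$.
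\end{proof}

\section{Lower bounds for general well-conditioned functions}\label{sec:general}

The value of a quadratic can be estimated without locating its minimiser. For general functions, the value can depend on a bit stored at the minimiser, and this leads to larger lower bounds.

\begin{theorem}\label{thm:general}
Solving (\ref{eq:val}) on $\W_4$ costs $\Omega(\Phi(Nd,d\rho)+\Phi(N,\rho^2))$ in the broadcast model. If $N\le2^d\rho^2$, it costs $\Omega(\Phi(Nd,d\rho^2))$ in the coordinator model.
\end{theorem}

Fix a smooth function $\psi\colon[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/4]$ and $0$ on $[1/2,\infty)$. Let $0<s\le\sqrt d$, and let $S\subset\Reals^d$ be a finite set whose points are at distance at least $s$ from each other. For a \emph{table} $T\in\{-1,1\}^S$, define
\[ f_T(x)=\norm x^2+\theta s^2\sum_{u\in S}T(u)\,\psi(\norm{x-u}/s)\,.\]
The Hessian of $x\mapsto\psi(\norm x)$ has eigenvalues $\psi''(r)$ and $\psi'(r)/r$, where $r=\norm x$. These are bounded independently of $d$, and the bumps do not overlap. Hence there is an absolute constant $\theta\in(0,1]$ for which $I\preceq\nabla^2f_T\preceq3I$ and $f_T\in\W_4$.

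We also need a standard fact. If a uniform table $T$ is conditioned on an event of probability $P$, then its conditional mean $m\in\Reals^S$ satisfies
\begin{equation}\label{eq:level1}
\norm m^2\le2\ln(1/P)\,.
\end{equation}
Indeed, Jensen's inequality gives $e^{\norm m^2}\le P^{-1}\E e^{\ip mT}\le P^{-1}e^{\norm m^2/2}$, where the expectation is unconditioned.

\begin{proof}[Proof of Theorem~\ref{thm:general}, broadcast model]
The term $\Phi(N,\rho^2)$ follows from Theorem~\ref{thm:bc}. For the other term, choose $s$ so that $\theta s^2=3\eta$. Distribute $n\le N_1$ independent uniform centres $x_i$ over the left nodes. Give all right nodes the function $f_T$ for a uniform table $T$. Then
\[ F(x)=\norm{x-w\bar x}^2+A+\frac{N_2}N\,\theta s^2\sum_{u\in S}T(u)\,\psi(\norm{x-u}/s)\,,\]
where $A$ depends only on the $x_i$.

Define $\chi=T(u)$ if $\norm{w\bar x-u}\le s/4$ for some $u\in S$, and $\chi=0$ otherwise. If $\chi\ne0$, then $w\bar x$ is a stationary point of $F$ and hence its minimiser. In that case, replacing $T$ by $-T$ decreases $F^*$ by $6\eta\chi N_2/N$, which has absolute value at least $3\eta$. We run the given protocol on both instances, amplify by medians and compare the results. This yields a protocol whose output $\sigma\in\{-1,1\}$ equals $\chi$ with probability at least $2/3$ whenever $\chi\neq0$. Its cost $C$ is within a constant factor of the original cost.

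To choose $S$, take a maximal $s$-separated subset of $\D$ and translate it by a uniform vector from the ball of radius $2s$. Each point of $\D$ then lies within $s/4$ of the translated set with probability at least $8^{-d}$. So we can fix a translate $S$ for which $\Pr[\chi\ne0]\ge8^{-d}$. We then fix the random string so that $\E[\sigma\chi]\ge8^{-d}/3$.

Leaves of probability below $2^{-C}8^{-d}/6$ contribute at most $8^{-d}/6$ to this expectation. Hence there is a leaf of probability $P\ge2^{-C}8^{-d}/6$ on which $|\E\chi|\ge8^{-d}/6$. On this leaf, $T$ is independent of the $x_i$, so
\[ \E\chi=\sum_uq_um_u\,,\qquad q_u=\Pr\bigl[\norm{w\bar x-u}\le s/4\bigr]\,,\qquad m_u=\E T(u)\,.\]
We have $\sum_uq_u\le1$. Lemma~\ref{lem:ball} gives $q_u\le P^{-1/n}(a_1n/\rho)^{d/2}$ for an absolute constant $a_1$. By (\ref{eq:level1}), $\sum_um_u^2\le2\ln(1/P)\le2nP^{-1/n}$. The Cauchy--Schwarz inequality therefore gives
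\[ 64^{-d}/36\le2n\,P^{-2/n}(a_1n/\rho)^{d/2}\,.\]
Taking logarithms, we obtain
\[ C+\frac n2\log n\ge\frac{nd}4\log\frac{\rho}{an}\,.\]
Choose $n$ by Lemma~\ref{lem:choice}, so that the right-hand side is $\Omega(\Phi(Nd,d\rho))$. Since $n\le\min\{N,\rho\}$, we have $n\log n\le\Phi(n,n^2)\le\Phi(N,\rho^2)$. This is at most a constant times the original cost, by Theorem~\ref{thm:bc}. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}, coordinator model]
If $d<24$ or $N<128$, the claim follows from the broadcast bound, so assume otherwise. Let $a'$ be a large constant, chosen below, and put
\[ n=\min\{N_1,\lfloor\rho^2/a'\rfloor\}\ge64\,,\qquad g=\lfloor N_1/n\rfloor\,,\qquad\theta s^2=100\sqrt n\,\eta\,.\]
Let $S$ be a maximal $s$-separated subset of $[-1/2,1/2]^d$. The balls of radius $s$ around $S$ cover this cube, so
\[ |S|\ge\Bigl(\frac d{2\pi es^2}\Bigr)^{d/2}=\Bigl(\frac{\rho^2}{an}\Bigr)^{d/4},\qquad a=(200\pi e/\theta)^2\,.\]
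Choose $a'=\max\{2^{24}a,128a^2\}$. Then $s\le\sqrt d$. The assumption $N\le2^d\rho^2$ gives $g\le2a'2^d$, and so
\[ |S|^{1/2}\ge(a'/a)^{d/12}(a'/a)^{d/24}\ge128a'\cdot2^d\ge64g\,.\]
Put $b=\lfloor\frac16\log|S|\rfloor\ge1$, so that $64g8^b\le|S|$. We show that the cost satisfies $C>nb/2$. By Lemma~\ref{lem:choice}, this is $\Omega(d\,\Phi(N,\rho^2))$, as required.

\emph{The instance.} Distribute $f_{T_1},\dots,f_{T_n}$ over the left nodes, for independent uniform tables $T_i$. Choose $u\in S$ uniformly, and give all right nodes the centre $uN/N_2\in\D$. Then $\nabla F(u)=0$, and
\[ F^*=\frac{N_1}{N_2}\norm u^2+\frac gN\,\theta s^2\sum_iT_i(u)\,.\]
Since $g/N\ge1/6n$, a correct output together with $u$ gives a number $v$ within $0.06\sqrt n$ of $\sum_iT_i(u)$. Fix the random string and put $\omega=8/\sqrt n\le1$. By (\ref{eq:cos}),
\begin{equation}\label{eq:tables}
\bigl|\E e^{\ii\omega(\sum_iT_i(u)-v)}\bigr|>0.24\,.
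\end{equation}

\emph{Short conversations.} Let $W_i$ record how each of the $g$ nodes holding $T_i$ would reply in every conversation of total length at most $b$. A reply that would exceed this length is recorded by a special symbol. There are at most $4^b$ such conversations per node, so $H(W_i)\le g4^b(b+1)\le g8^b$.

Let $m_i=\E[T_i(u)\mid W_i,u]$. The variable $W_i$ is a function of $T_i$ and is independent of $u$. Averaging (\ref{eq:level1}) over its values gives
\[ \E m_i^2\le2H(W_i)/|S|\le1/32\,.\]
Thus $\sum_im_i^2\le n/4$ with probability at least $7/8$.

\emph{Long conversations.} Suppose that $C\le nb/2$. Reveal $u$ and all the $W_i$, and simulate the protocol from this information. Whenever the conversation with a node holding $T_i$ would exceed $b$ bits, reveal all of $T_i$ and continue. At most $n/2$ tables are revealed, and at the end $v$ is known.

Each decision to reveal a table depends only on what was revealed before. Hence the remaining tables are still independent, and their entries $T_i(u)$ have means $m_i$. A sign with mean $m$ has a characteristic function of squared modulus $1-(1-m^2)\sin^2\omega$. If $\sum_im_i^2\le n/4$, the conditional expectation of the variable in (\ref{eq:tables}) therefore has modulus at most
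\[ \exp\Bigl(-\frac{\sin^2\omega}2\Bigl(\frac n2-\frac n4\Bigr)\Bigr)\le e^{-4}\,,\]
where we used $\sin^2\omega\ge\omega^2/2$. The left-hand side of (\ref{eq:tables}) is then at most $1/8+e^{-4}<0.24$, a contradiction.
\end{proof}

\section{Communication-optimal protocols}\label{sec:upper}

We now prove the upper bounds in Theorem~\ref{thm:main}. Throughout, $L$ is a sufficiently large constant.

\paragraph{Preliminaries on quantisation.}
To \emph{round a vector at spacing $h$} is to round each coordinate independently to one of the two adjacent multiples of $h$, preserving its expectation. This adds variance at most $h^2/4$ per coordinate. Using a prefix-free code for the integers and the concavity of the logarithm, a vector $v\in h\mathbb Z^m$ with $m\le d$ can be sent with
\begin{equation}\label{eq:elias}
O\Bigl(d\log\Bigl(2+\frac{\norm v}{h\sqrt d}\Bigr)\Bigr)\text{ bits.}
\end{equation}

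\begin{lemma}\label{lem:scalar}
Suppose that each of $n$ numbers in $[-1,1]$ is known to a specified node, and let $t\ge1$. With $O(\Phi(n,t))$ bits, the coordinator can obtain an unbiased estimate of their mean that lies in $[-1,1]$ and has variance at most $1/t$.
\end{lemma}

\begin{proof}
If $t<n$, use the shared randomness to sample $\lceil t\rceil$ of the numbers with replacement. For each sample, the node sends a random sign whose mean is that number. If $t\ge n$, all numbers are rounded at spacing $1/\lceil\sqrt{t/n}\rceil$ and sent. In both cases, output the average.
\end{proof}

\subsection{Quadratic inputs}

\begin{theorem}\label{thm:upperquad}
On $\Q$, task (\ref{eq:val}) can be solved with $O(\Phi(Nd,\rho^2))$ bits in the coordinator model. If $\rho\ge\sqrt d$, it can be solved with $O(\Phi(Nd,\rho\sqrt d)+\Phi(N,\rho^2))$ bits in the broadcast model.
\end{theorem}

\begin{proof}
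For the coordinator model, let $t=L\rho^2$. We estimate each term of $F^*$ in (\ref{eq:quad}) without bias and with variance $O(d^2/t)=O(\eta^2/L)$. Chebyshev's inequality then gives the result.

The first term is $d$ times the mean of the $Nd$ squared coordinates, so Lemma~\ref{lem:scalar} applies. For $\norm{\bar c}^2$ there are two cases.

If $t<d$, sample a coordinate and two independent nodes. Each of the two nodes sends a random sign whose mean is that coordinate of its centre. The product of the signs has mean $\norm{\bar c}^2/d$, and we average $\lceil t\rceil$ such products.

If $t\ge d$, apply Lemma~\ref{lem:scalar} twice to each coordinate, independently, with parameter $t/d$. This gives two estimates $y,y'$ of $\bar c$ at cost $O(\Phi(Nd,t))$. Each product $y_jy_j'$ has mean $\bar c_j^2$ and variance at most $3d/t$. So $\ip y{y'}$ is unbiased and has variance at most $3d^2/t$.

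For the broadcast model, compute $y$ and $y'$ in the same way, but with parameter $t'=L\rho/\sqrt d$ per coordinate. This costs $O(\Phi(Nd,\rho\sqrt d))$ bits, and all nodes learn both vectors. We have
\[ \frac1N\sum_i\ip{c_i-y}{c_i-y'}=F^*+\ip{\bar c-y}{\bar c-y'}\,.\]
The last term has mean zero and variance at most $d/t'^2=\eta^2/L^2$. The $i$th summand on the left is known to node $i$ and lies in $[-4d,4d]$. Lemma~\ref{lem:scalar} with parameter $L\rho^2$ estimates their mean with variance $16\eta^2/L$, at cost $O(\Phi(N,\rho^2))$.
\end{proof}

\subsection{Algorithm description}

We turn to $\W_\kappa$. From here on, constants may depend on $\kappa$. The difficulty is that sending an accurate iterate to every node would already cost too much.

\paragraph{Remote evaluation.}
Suppose that node $i$ holds a $\kappa$-Lipschitz map $\phi_i\colon\D\to\Reals^m$, with $m\le d$ and $\norm{\phi_i}\le\kappa\sqrt d$. The coordinator holds $x\in\D$ and wants to estimate $\bar\phi(x)=\frac1N\sum_i\phi_i(x)$.

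Write $[x]_\ell$ for $x$ with each coordinate truncated towards zero to a multiple of $2^{-\ell}$. Given a parameter $t\ge1$, put $n=\min\{N,\lceil t\rceil\}$. Let $\ell$ and $J$ be the least nonnegative integers with $4^\ell n\ge t$ and $4^J\ge n$, and put $h=2^{-\ell}$.
\begin{enumerate}
\item[(1)] \emph{Base step.} If $t\le N$, the coordinator samples $n$ nodes with replacement. Otherwise it selects every node once. It sends $[x]_\ell$ to each selected node, which returns $\phi_i([x]_\ell)$ rounded at spacing $h$.
\item[(2)] \emph{Corrections.} For each $j=1,\dots,J$, the coordinator samples $n_j=\lceil n2^{-j}\rceil$ nodes with replacement and sends them $[x]_{\ell+j}$. Each returns $\phi_i([x]_{\ell+j})-\phi_i([x]_{\ell+j-1})$ rounded at spacing $h2^{-j}$.
\item[(3)] The coordinator averages the replies within the base step and within each correction. The estimate is the sum of these $J+1$ averages.
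\end{enumerate}

\paragraph{Gradient descent.}
Let $\mu=1-1/2\kappa$, $t_r=\mu^{-2r}$ and $x^{(0)}=0$. In iteration $r$, the coordinator computes an estimate $g_r$ of $\nabla F(x^{(r)})$ by remote evaluation, with $\phi_i=\nabla f_i$ and parameter $t_r$. It then sets
\[ x^{(r+1)}=\operatorname{proj}_{\D}\bigl(x^{(r)}-g_r/\kappa\bigr)\,.\]
If the previous base step also involved every node, the point and the replies in the current base step are sent as differences from the previous ones. The algorithm stops after the first iteration $R$ with $t_R\ge L\rho$ and outputs $x^{(R+1)}$.

\subsection{Analysis}

\begin{theorem}\label{thm:uppergen}
On $\W_\kappa$, task (\ref{eq:min}) can be solved with $O(\Phi(Nd,d\rho))$ bits in the coordinator model. Task (\ref{eq:val}) can be solved with $O(\Phi(Nd,d\rho^2))$ bits in the coordinator model, and with $O(\Phi(Nd,d\rho)+\Phi(N,\rho^2))$ bits in the broadcast model.
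\end{theorem}

\begin{lemma}\label{lem:remote}
Remote evaluation has mean squared error $O(d/t)$. Its base step costs $O(nd(1+\ell))$ bits, and its corrections cost $O(nd)$ bits.
\end{lemma}

\begin{proof}
The sum telescopes, so the estimate has mean $\bar\phi([x]_{\ell+J})$. Its squared bias is at most $\kappa^2dh^24^{-J}=O(d/t)$, because $h^2/n\le1/t$.

If $t\le N$, then $h=1$ and the base step has variance $O(d/n)$. If $t>N$, only rounding contributes, and the variance is at most $dh^2/n$. A reply in correction $j$ has norm $O(h2^{-j}\sqrt d)$, so this correction has variance $O(dh^24^{-j}/n_j)=O(2^{-j}d/t)$. The steps are independent, and their variances sum to $O(d/t)$.

The cost of the base step follows from (\ref{eq:elias}). In correction $j$, the point takes $O(dj)$ bits, since either $\ell=0$ or the node already knows $[x]_\ell$. The reply takes $O(d)$ bits. For $j\le J$ we have $n_j\le3n2^{-j}$, so the corrections cost $O(nd\sum_jj2^{-j})=O(nd)$ bits.
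\end{proof}

\paragraph{Convergence.}
Let $x^*$ minimise $F$ over $\D$. Put $e_r=g_r-\nabla F(x^{(r)})$ and $D_r=(\E\norm{x^{(r)}-x^*}^2)^{1/2}$. The exact projected gradient step fixes $x^*$ and is $(1-1/\kappa)$-Lipschitz. By Lemma~\ref{lem:remote},
\[ D_{r+1}\le(1-1/\kappa)D_r+O(\sqrt d\,\mu^r)\,.\]
Induction gives $D_r=O(\sqrt d\,\mu^r)$.

Now write $x=x^{(R)}$ and $z=x^{(R+1)}$. The optimality condition for the projection is $\ip{g_R}{z-x^*}\le\kappa\ip{x-z}{z-x^*}$. Together with convexity and smoothness, it gives
\[ F(z)-F^*\le\ip{\nabla F(z)}{z-x^*}\le\bigl(2\kappa\norm{z-x}+\norm{e_R}\bigr)\norm{z-x^*}\,.\]
By the Cauchy--Schwarz inequality, $\E[F(z)-F^*]=O(d/t_R)=O(\eta/L)$.

\paragraph{Communication cost.}
By Lemma~\ref{lem:remote}, an iteration with $t_r\le N$ costs $O(dt_r)$ bits. The first iteration with $t_r>N$ has $\ell=1$ and costs $O(Nd)$ bits.

Consider a later iteration. Its spacing satisfies $h_r=\Theta(\sqrt{N/t_r})=\Omega(\mu^r)$, and $h_{r-1}$ is a bounded integer multiple of $h_r$. The difference between consecutive base points lies in $h_r\mathbb Z^d$ and has norm at most $\norm{x^{(r)}-x^{(r-1)}}+2h_{r-1}\sqrt d$. In expectation this is $O(h_r\sqrt d)$. By smoothness, the same holds for the difference between a node's consecutive replies. By (\ref{eq:elias}) and Jensen's inequality, each of these messages has expected length $O(d)$.

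The total expected cost is therefore
\[ O\Bigl(d\sum_{r\le R}\min\{N,t_r\}\Bigr)=O\bigl(d\,\Phi(N,\rho)\bigr)\,.\]
Let $B$ be $100$ times this bound. We stop the protocol once $B$ bits have been sent, and replace any single message longer than $B$ by an abort signal. The worst-case cost is then $O(B)$. For large $L$, Markov's inequality shows that $F(z)\le F^*+\eta/2$ with probability at least $0.9$.

\paragraph{Estimating the value.}
It remains to estimate $F(z)$ within $\eta/2$. In the coordinator model, use remote evaluation with $\phi_i=f_i/\sqrt d$ and $t=L\rho^2$. This estimates $F(z)$ with mean squared error $O(d^2/t)=O(\eta^2/L)$, at cost $O(nd(1+\ell))=O(d\,\Phi(N,\rho^2))$.

In the broadcast model every node can compute $z$. Apply Lemma~\ref{lem:scalar} to the numbers $f_i(z)/\kappa d$ with $t=L\rho^2$, at cost $O(\Phi(N,\rho^2))$. In both cases Chebyshev's inequality completes the proof of Theorem~\ref{thm:uppergen}.

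\medskip
Theorem~\ref{thm:main} now follows from Theorems~\ref{thm:coord}, \ref{thm:bc}, \ref{thm:general}, \ref{thm:upperquad} and~\ref{thm:uppergen}. For the broadcast value task on $\Q$ with $\rho<\sqrt d$, we simulate the coordinator protocol of Theorem~\ref{thm:upperquad}.

\section{Discussion and future work}

Our bounds show where the deterministic cost of $\Theta(\log\rho)$ bits per node and coordinate becomes necessary for randomised protocols. In the coordinator model, the threshold is $\rho\approx N$ for finding a minimiser, $\rho\approx\sqrt{Nd}$ for the value of isotropic quadratics, and $\rho\approx\sqrt N$ for the value of general well-conditioned functions. Polynomially above the threshold, randomisation saves only a constant factor. Below it, the cost grows as a power of $\rho$ and, in the range of Theorem~\ref{thm:main}, does not depend on $N$.

Several questions remain. Quadratics with private, non-isotropic Hessians lie between $\Q$ and $\W_\kappa$, and we do not know the complexity of their value task. We also do not know whether the bound $\Phi(Nd,\rho^2)$ can be attained with private randomness when $\rho^2<Nd$. Finally, the entry marked $\dagger$ is open for $N>2^d\rho^2$.

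\end{document}
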